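\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\floatname{algorithm}{Procedure}
\setlist{itemsep=2pt,topsep=4pt}

\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\Ot}{\widetilde O}
\newcommand{\nat}{\mathrm{nat}}
\newcommand{\Batch}{\operatorname{Batch}}

\title{Learning from First Discrepancies with\\ a Greedy List of Pilots}
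\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a run is cut off at the first mistake of the hypothesis under test, called the pilot, the rest of its record is never seen. Certik proved that a binary class of VC dimension at most $d$ can still be learned, on records of length at most $D$, from $\Ot((d+1)[D(f+\eps)+r]/\eps^2)$ runs of $\Ot(D(1+f/\eps))$ distinct pilots. Here $f$ bounds the best discrepancy probability and $r$ the best risk. The output belongs to the class and comes with a confidence interval of width at most $\eps$ for both its own risk and the optimum. We give a short, self-contained proof of the whole theorem. Our learner is deterministic: it keeps a list of pilots and repeatedly appends the hypothesis that the list appears to cover worst. The estimate behind this choice is updated from runs of the newest pilot and rebuilt whenever the list has doubled. The analysis consists of a harmonic sum, one concentration inequality and a one-line recursion. It needs no depth-robust graph, exponential weights or sparsification. The same learner handles unknown $f$ and $r$, and its bound on distinct pilots depends neither on $d$ nor on the confidence level.
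\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a decision rule is tested on a sequence of items and that the test ends at its first mistake. Such a test also evaluates every rule that would have stopped no later. About a rule that would have gone further it says only that it would have gone further. To compare all rules of a class, a learner must therefore find a few that together reach most of the places where the others stop, and it must find them from tests that are themselves cut short.

Certik \cite{certik} turned this into the experiment recalled in Section~\ref{sec:model}. Each run, or reset, applies a \emph{pilot} from a class $\cH$ of VC dimension at most $d$ to a fresh random record of at most $D$ queries. A hypothesis pays a bounded loss at the position where it stops. The costs of learning are the number $N$ of resets and the number $V$ of different pilots.

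\paragraph{The two bounds.}
Let $F^*$ be the infimum over $\cH$ of the probability of a mistake, and $R^*$ the infimum of the risk. The main result of \cite{certik}, Theorem~3.1 there, is a learner that receives two numbers $f,r$ and never exceeds
\begin{equation}\label{eq:rates}
 N=\Ot\!\left((d+1)\,\frac{D(f+\eps)+r}{\eps^2}\right),
 \qquad
 V=\Ot\!\left(D\Bigl(1+\frac f\eps\Bigr)\right).
\end{equation}
It outputs $\widehat h\in\cH$ and an interval of width at most $\eps$. If $F^*\le f$ and $R^*\le r$, the interval contains $R^*$ and the risk of $\widehat h$ with probability at least $1-\delta$. Theorem~\ref{thm:main} below proves this statement under the same assumptions, with explicit logarithmic factors. The version without supplied ceilings \cite[Theorem~3.2]{certik} follows by setting $f=r=1$.

\subsection{How the learner works}

There are four steps, of which the second carries the simplification.

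\begin{enumerate}[label=\arabic*.,leftmargin=*]
\item \emph{A greedy list.} Start a list with an \emph{anchor} $a$ that errs with probability at most $w$. On a record where $h$ outlasts $a$, charge $h$ the amount $1/(1+n)$, where $n$ members of the list get at least as far as $h$. Call the expected charge $U(h)$, and keep appending a maximizer of $U$. By a harmonic sum, $K=\Ot(Dw/\eps)$ exact greedy steps would give $\sup U\le\eps$ (Lemma~\ref{lem:harmonic}).
\item \emph{Updates and refreshes.} The function $U$ is unknown. Playing the whole list estimates it, but doing this at every step would cost a further factor $K$. However, the \emph{decrease} of $U$ caused by a new member is visible from runs of that member alone. These decreases telescope, so all their estimation errors together are controlled by the value of $U$ at the last full estimate. It is then enough to replay the list when its length is a power of two, and batches of $\Ot((d+1)/\eps)$ runs suffice (Lemma~\ref{lem:acquire}).
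\item \emph{A final estimate.} Append about $1+r/\eps$ copies of the anchor and play the list once more. Dividing each observed loss by the number of members that would have revealed it gives an estimate of all risks (Proposition~\ref{prop:stage}).
\item \emph{Halving.} Steps 1--3, applied to the loss that counts mistakes, turn an anchor into a better one. The learner starts from an arbitrary anchor and halves the precision until it reaches $\eps$.
\end{enumerate}

\subsection{Relation to the closest work}

The only earlier proof of \eqref{eq:rates} that we know is the one in \cite{certik}. It advances one position at a time through $4D$ stages. Each stage samples a dictionary, runs exponential weights on a gain defined at truncated ranks, and sparsifies the result. A depth-robust graph connects the stages, a harmonic-mean argument combines them, and a separate procedure supplies the anchor. One greedy loop replaces all of these here.

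We do keep several ideas of that paper: the anchor, the inverse-propensity potential beyond the anchor, the halving of scales, and the use of a net that exists only in the analysis. Greedy policy covers \cite{amortila} and recursive variance reduction \cite{sarah,jin} are also known methods. Our contribution is the observation that stopped runs reveal exactly the increments needed to apply the second method to the first. Section~\ref{sec:related} gives detailed credits.

\subsection{Scope and organization}

Sections~\ref{sec:model} and~\ref{sec:results} state the model and the theorem. The proof occupies Sections~\ref{sec:potential}--\ref{sec:learner} and Appendix~\ref{app:vc}; beyond elementary probability it uses only Sauer's lemma. We do not revisit the lower bounds of \cite{certik}. Our learner can make more oracle calls than the original one, a quantity that the theorem does not constrain (Section~\ref{sec:limits}).

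\section{The experiment}\label{sec:model}

The model and its terminology are those of \cite[Section~2]{certik}.

\subsection{Records, pilots and displays}

Queries lie in a measurable space and carry binary labels given by an unknown measurable function. The class $\cH$ is a nonempty set of binary functions on this space, of VC dimension at most $d$. The integers $d\ge0$ and $D\ge1$ are known.

\begin{definition}[Records and displays]
A \emph{record} $T=((z_1,y_1),\ldots,(z_M,y_M),A)$ consists of $M\in\{0,\ldots,D\}$ labelled queries and a terminal descriptor $A$. Its \emph{ranks} are $1,\ldots,M+1$. The \emph{stopping rank} $\tau_g=\tau_g(T)$ of a function $g$ is the first $j\le M$ with $g(z_j)\ne y_j$, or $M+1$ if there is none. If $\tau_g\le M$, the \emph{display} of $g$ on $T$ is the list of the first $\tau_g$ pairs. Otherwise it is all of $T$, with a tag marking the end.
\end{definition}

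In a \emph{reset} the learner names a pilot $g\in\cH$ on the basis of the past. A record is then drawn from a fixed unknown law, independently of the past and of $g$, and the learner sees only the display of $g$ on it.

\subsection{Losses and risks}

A \emph{loss} is a known function $\lambda(T,j)\in[0,1]$ of a record and one of its ranks, which for $j\le M$ depends only on the first $j$ pairs. Put
\[
 R(h)=\E\,\lambda(T,\tau_h),\qquad F(h)=\Pr(\tau_h\le M),\qquad R^*=\inf_{\cH}R,\qquad F^*=\inf_{\cH}F .
\]
The infima need not be attained. The \emph{natural loss} $\lambda_\nat(T,j)=\1\{j\le M\}$ has risk $F$.

\begin{lemma}[What a display decides]\label{lem:display}
The display of $g$ and the values of $h$ at the displayed queries decide whether $\tau_h\le\tau_g$. When this inequality holds, they also determine $\tau_h$ and $\lambda(T,\tau_h)$.
\end{lemma}

\begin{proof}
If the end tag is shown, the whole record is known. If not, exactly $\tau_g$ pairs are shown, and $\tau_h\le\tau_g$ holds if and only if $h$ contradicts one of them. The first such pair has index $\tau_h$, and the pairs up to it determine the loss.
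\end{proof}

\subsection{The pattern oracle and regularity}

\begin{assumption}[Oracle]\label{ass:oracle}
Given finitely many queries that have been displayed, an oracle returns one member of $\cH$ for each label pattern of $\cH$ on them. These members can be evaluated everywhere. On the empty list the oracle returns a single member.
\end{assumption}

As in \cite{certik}, we adopt the customary convention that evaluations, losses, oracle selections, tie-breaks and the uniform events of VC arguments are measurable.

\subsection{Resources and the required output}

We write $N$ for the total number of resets and $V$ for the number of distinct functions that are ever used as pilots. An \emph{$\eps$-certificate} is a member $\widehat h\in\cH$ together with a nonempty closed interval $\widehat I\subseteq[0,1]$ of width at most $\eps$, both obtained from the observations. It \emph{covers} when $\widehat I$ contains $R^*$ and $R(\widehat h)$, and then $R(\widehat h)\le R^*+\eps$.

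\paragraph{Conventions.}
``On every history'' means for all realizations of the records. The symbol $\E_T$ integrates one independent record while all data-dependent objects stay fixed. Unmarked logarithms are natural, $O$ hides universal constants, and $\Ot$ also hides polylogarithmic factors in $D$, $d+1$, $1/\eps$ and $1/\delta$.

\section{Results}\label{sec:results}

For $0<\eps\le1$ and $0<\delta<1$ put
\[
 \Lambda=\log\frac{eD}\eps,\qquad L=(d+1)\log\frac{e(d+1)D}\eps+\log\frac1\delta,
\]
and, with a sufficiently large universal constant $C$,
\[
 \overline N(f,r)=CL\,\frac{D\Lambda(f+\eps)+r}{\eps^2},
 \qquad
 \overline V(f)=CD\Lambda\Bigl(\Lambda+\frac f\eps\Bigr).
\]
These two quantities have the orders \eqref{eq:rates}.

\begin{theorem}[Joint reset and pilot bounds]\label{thm:main}
There is a deterministic learner that receives $d,D,\eps,\delta$ and $f,r\in[0,1]$ and satisfies the following.
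\begin{enumerate}[label=(\alph*)]
\item On every history its output is an $\eps$-certificate, $N\le\overline N(f,r)$ and $V\le\overline V(f)$.
\item Suppose $F^*\le f$ and $R^*\le r$. On an event of probability at least $1-\delta$ the certificate covers, and moreover $N\le\overline N(F^*,R^*)$ and $V\le\overline V(F^*)$.
\end{enumerate}
\end{theorem}

\begin{corollary}[No supplied ceilings]\label{cor:adaptive}
Run with $f=r=1$, the learner has $N=\Ot((d+1)D/\eps^2)$ and $V=\Ot(D/\eps)$ on every history, and the conclusion of (b) holds for every record law. If $\delta$ is first replaced by $\min(\delta,\eps)$, then also $\E N\le4\overline N(F^*,R^*)$ and $\E V\le3\overline V(F^*)$.
\end{corollary}

\begin{proof}
Only the expectations need an argument. By (a), the complement of the event in (b) contributes at most $\eps\overline N(1,1)\le3\overline N(0,0)$ to $\E N$ and at most $\eps\overline V(1)\le2\overline V(0)$ to $\E V$.
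\end{proof}

\section{Counts, potentials and batches}\label{sec:potential}

A \emph{score} is a measurable function $\psi(T,j)\in[-1,1]$ of a record and one of its ranks. Its mean at $h\in\cH$ is
\[
 \langle\psi\rangle_h=\E_T\,\psi(T,\tau_h(T)).
\]
For instance, $R(h)=\langle\lambda\rangle_h$.

\subsection{The potential}

Let $g_1,g_2,\ldots$ be a list of members of $\cH$, possibly with repetitions. Its first member $a=g_1$ is the \emph{anchor}. Define
\[
 n_i(T,j)=\#\{s\le i:\ \tau_{g_s}(T)\ge j\},\qquad
 \phi_i(T,j)=\frac{\1\{j>\tau_a(T)\}}{1+n_i(T,j)},
\]
\[
 U_i(h)=\langle\phi_i\rangle_h,\qquad u_i=\sup_{h\in\cH}U_i(h).
\]
Since $0\le\phi_{i+1}\le\phi_i\le\1\{\tau_a\le M\}$, we have $F(a)\ge u_1\ge u_2\ge\cdots$.

\begin{lemma}[Harmonic sum]\label{lem:harmonic}
Every list of length $K$ satisfies $\sum_{i=1}^{K-1}U_i(g_{i+1})\le D\,F(a)\log(eK)$.
\end{lemma}

\begin{proof}
Fix $T$ and group the terms of $\sum_{i<K}\phi_i(T,\tau_{g_{i+1}})$ by the value $j$ of $\tau_{g_{i+1}}$. If $i$ is the $l$th index of its group, then $n_i(T,j)\ge l-1$, so its term is at most $1/l$. Each group therefore contributes at most $\log(eK)$. Only the ranks $\tau_a<j\le M+1$ contribute, and there are at most $D\,\1\{\tau_a\le M\}$ of them. Integrate over $T$.
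\end{proof}

\subsection{Batches}

Fix an integer $B\ge1$. The call $\Batch(g,\psi)$ plays $g$ on $B$ fresh records $T_1,\ldots,T_B$, and its value is the function
\[
 \widehat\psi(h)=\frac1B\sum_{b=1}^B\psi(T_b,\tau_h(T_b)),\qquad h\in\cH .
\]
We call $\psi$ \emph{legal} for $g$ if $\psi(T,\tau_h(T))$ can be computed from the display of $g$ on $T$ and the values of $h$ at the displayed queries. A sum of batches with legal scores depends on $h$ only through its pattern on the displayed queries. Hence one oracle call finds an exact maximizer or minimizer of such a sum over $\cH$.

\begin{lemma}[Adaptive batches; Appendix~\ref{app:vc}]\label{lem:deviation}
Let $k\ge1$, $0<\beta<1$ and $\kappa=\log_2\bigl(16(2kBD+1)^{2d}/\beta\bigr)$. Consider $k$ consecutive batches with scores $\psi_1,\ldots,\psi_k$, each score being determined before its own batch begins. Given the history before the first batch, with probability at least $1-\beta$ every $h\in\cH$ satisfies
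\[
 \Bigl|\sum_{s=1}^k\widehat\psi_s(h)-\Bigl\langle\sum_{s=1}^k\psi_s\Bigr\rangle_h\Bigr|
 \ \le\ \frac1{16}\Bigl\langle\sum_{s=1}^k\psi_s^2\Bigr\rangle_h+\frac{23\kappa}B .
\]
\end{lemma}

This is a Freedman-type inequality made uniform by a net. The number of batches enters its last term only through a logarithm.

\section{Legal scores and greedy acquisition}\label{sec:acquire}

\subsection{Three scores}

The \emph{leader} $\sigma_k(T)$ is the smallest index $s\le k$ that maximizes $\tau_{g_s}(T)$. For $s\le k$ put
\[
 \xi_{k,s}(T,j)=\phi_k(T,j)\,\1\{\sigma_k(T)=s\},
 \qquad
 \chi_{k,s}(T,j)=\begin{cases}\lambda(T,j)/n_k(T,j)&\text{if }j\le\tau_{g_s}(T),\\ 0&\text{otherwise.}\end{cases}
\]
The denominator is at least one whenever it is used, because it counts $g_s$.

\begin{lemma}[Legality]\label{lem:legal}
The score $\phi_{i+1}-\phi_i$ is legal for $g_{i+1}$. The scores $\chi_{k,s}$ and $\xi_{k,s}$ are legal for $g_s$.
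\end{lemma}

\begin{proof}
Let $g$ be the pilot. For each member of the list, Lemma~\ref{lem:display} gives either its stopping rank or the fact that this rank exceeds $\tau_g$. So the display determines all counts $n_i(T,j)$ and potentials $\phi_i(T,j)$ with $j\le\tau_g$. For $g=g_s$ it also decides whether $\sigma_k=s$. By Lemma~\ref{lem:display} again, we can recognize the case $\tau_h\le\tau_g$ and evaluate each of the three scores in that case.

Let $\tau_h>\tau_g$. If $g=g_{i+1}$, then $n_{i+1}=n_i$ at rank $\tau_h$, so the first score is zero. Let $g=g_s$. Then $\chi_{k,s}$ is zero by definition, and so is $\xi_{k,s}$ unless $\sigma_k=s$. If $\sigma_k=s$, then $h$ outlasts all of $g_1,\ldots,g_k$, including the anchor, so $\xi_{k,s}(T,\tau_h)=1$.
\end{proof}

\subsection{The greedy list}

Let $w,v\in[0,1]$, $t\in(0,1]$ and $\alpha\in(0,1)$ be given. They are, in order, intended bounds on $F(a)$ and $R^*$, a precision and a failure probability. Put $\eta=t/36$ and $m=\lceil1+v/t\rceil$. Let $K\ge1$ be the least power of two, and then $B$ the least positive integer, such that
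\begin{equation}\label{eq:parameters}
 K\eta\ge Dw\log(eK),
 \qquad
 B\eta\ge23\log_2\frac{16K\,(2(K+m)BD+1)^{2d}}{\alpha}.
\end{equation}
We shall apply Lemma~\ref{lem:deviation} exactly $K$ times, always with $\beta=\alpha/K$ and at most $K+m$ batches. Its last term is then at most $\eta$.

\begin{algorithm}[ht]
\caption{Greedy acquisition from the anchor $a$}\label{alg:acquire}
\begin{algorithmic}[1]
\State $g_1\gets a$
\For{$k=1,2,4,\ldots$ with $k<K$}
 \State $\widehat U\gets\sum_{s=1}^k\Batch(g_s,\xi_{k,s})$ \Comment{refresh; the old estimate is discarded}
 \For{$i=k,\ldots,2k-1$}
  \State $g_{i+1}\gets$ a maximizer of $\widehat U$ over $\cH$
  \State $\widehat U\gets\widehat U+\Batch(g_{i+1},\phi_{i+1}-\phi_i)$ \Comment{update}
 \EndFor
\EndFor
\State \Return $g_1,\ldots,g_K$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Acquisition]\label{lem:acquire}
Procedure~\ref{alg:acquire} uses $2(K-1)$ batches. If $F(a)\le w$, then $u_K\le7\eta$ except with probability at most $(K-1)\alpha/K$.
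\end{lemma}

\begin{proof}
The pass with index $k$ uses $2k$ batches, which gives the count.

Let $k\le i<2k$, and let $\widehat U_i$ be the estimate from which $g_{i+1}$ is selected. It is the sum of $i$ consecutive batches, namely $k$ from the refresh and $i-k$ updates. Their scores $\psi_1,\ldots,\psi_i$ are each determined before the corresponding batch. The refresh scores are nonnegative and add up to $\phi_k$. The update scores are nonpositive and add up to $\phi_i-\phi_k$. Hence, at every record and rank,
\[
 \sum_s\psi_s=\phi_i,
 \qquad
 \sum_s\psi_s^2\le\sum_s|\psi_s|=\phi_k+(\phi_k-\phi_i)\le2\phi_k .
\]
By Lemma~\ref{lem:deviation} and a union bound, outside an event of probability $(K-1)\alpha/K$ all these estimates satisfy
\[
 \sup_{h\in\cH}|\widehat U_i(h)-U_i(h)|\le\frac{u_k}8+\eta .
\]
Since $g_{i+1}$ maximizes $\widehat U_i$, it follows that $u_{2k}\le u_i\le U_i(g_{i+1})+u_k/4+2\eta$. Average over $i=k,\ldots,2k-1$ and apply Lemma~\ref{lem:harmonic}. With $W=Dw\log(eK)$ this gives
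\begin{equation}\label{eq:recursion}
 u_{2k}\le\frac{u_k}4+\frac Wk+2\eta .
\end{equation}
We claim that $u_k\le4W/k+3\eta$ for $k=1,2,4,\ldots,K$. Indeed $u_1\le F(a)\le W$, and the claim for $k$ turns \eqref{eq:recursion} into $u_{2k}\le2W/k+11\eta/4$. Finally $W/K\le\eta$ by \eqref{eq:parameters}.
\end{proof}

\section{From the list to a joint learner}\label{sec:learner}

\subsection{One precision stage}

Procedure~\ref{alg:stage} uses the numbers $m,K,B$ of the preceding section.

\begin{algorithm}[ht]
\caption{$\textsc{Stage}(\lambda,a,w,v,t,\alpha)$}\label{alg:stage}
\begin{algorithmic}[1]
\State obtain $g_1,\ldots,g_K$ from Procedure~\ref{alg:acquire}, and append $g_{K+1}=\cdots=g_{K+m}=a$
\State $\widehat R\gets\sum_{s=1}^{K+m}\Batch(g_s,\chi_{K+m,s})$
\State $\widehat h\gets$ a minimizer of $\widehat R$ over $\cH$; \ $q\gets\widehat R(\widehat h)$
\State \Return $\widehat h$ and $[q-t/2,\,q+t/2]$, with each endpoint clipped to $[0,1]$
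\end{algorithmic}
\end{algorithm}

\begin{proposition}[One stage]\label{prop:stage}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item On every history Procedure~\ref{alg:stage} returns a $t$-certificate after at most $(3K+m)B$ resets of at most $K$ distinct pilots, where
\[
 K=O\Bigl(1+\frac{Dw}t\log\frac{eD}t\Bigr),
 \qquad
 B=O\Bigl(\frac{d+1}t\log\frac{e(d+1)D}t+\frac1t\log\frac1\alpha\Bigr).
\]
\item Given any earlier history on which $F(a)\le w$ and $R^*\le v$, the certificate covers with probability at least $1-\alpha$.
\end{enumerate}
\end{proposition}

\begin{proof}
(b) Condition on a list with $u_K\le7\eta$. Fix $h$ and $T$, and abbreviate $\ell=\lambda(T,\tau_h)$ and $n=n_{K+m}(T,\tau_h)$. At $(T,\tau_h)$, the $n$ scores $\chi_{K+m,s}$ with $\tau_{g_s}\ge\tau_h$ equal $\ell/n$, and the others vanish. There are three cases.
\begin{itemize}
\item If $\tau_h\le\tau_a$, then $n\ge m$. The scores add up to $\ell$, and their squares to $\ell^2/n\le\ell/m$.
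\item If $\tau_h>\tau_a$ and $n\ge1$, then $n=n_K(T,\tau_h)$. The scores add up to $\ell$, and their squares to $\ell^2/n\le2/(1+n)=2\phi_K(T,\tau_h)$.
\item If $n=0$, then all scores vanish, and $\ell\le1=\phi_K(T,\tau_h)$.
\end{itemize}
Integrating over $T$ gives
\[
 R(h)-u_K\le\Bigl\langle\sum_s\chi_{K+m,s}\Bigr\rangle_h\le R(h),
 \qquad
 \Bigl\langle\sum_s\chi_{K+m,s}^2\Bigr\rangle_h\le\frac{R(h)}m+2u_K .
\]
Put $\theta=1/(16m)$, so that $\theta(v+t)\le t/16$. By Lemma~\ref{lem:deviation}, except with probability $\alpha/K$,
\begin{equation}\label{eq:relative}
 |\widehat R(h)-R(h)|\le\theta R(h)+\frac98u_K+\eta\le\theta R(h)+\frac t4
 \qquad\text{for all }h\in\cH .
\end{equation}
Taking the infimum over $h$ in the upper estimate yields $q\le(1+\theta)R^*+t/4\le R^*+t/2$. In particular $q+t/4\le v+t$. The lower estimate at $\widehat h$ then yields
\[
 R(\widehat h)\le\frac{q+t/4}{1-\theta}\le(1+2\theta)\Bigl(q+\frac t4\Bigr)\le q+\frac t4+\frac t8 .
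\]
Thus $q-t/2\le R^*\le R(\widehat h)\le q+t/2$, and clipping to $[0,1]$ preserves these inequalities. Together with Lemma~\ref{lem:acquire}, the failure probability is at most $\alpha$.

(a) All scores are legal by Lemma~\ref{lem:legal}. There are $2(K-1)+K+m$ batches, and every pilot is among $g_1,\ldots,g_K$. Clipping keeps the endpoints in order and does not increase their distance.

It remains to solve \eqref{eq:parameters}. For $c>0$ we have $\log x\le\log(2c)+x/(2c)$, so every positive $x\ge2b+2c\log(2c)$ satisfies $x\ge b+c\log x$. If $Dw\le\eta$, then $K=1$. Otherwise take $b=c=Dw/\eta$ and round up to a power of two. This bounds $K$ and shows that $\log(K+m)=O(\log(eD/t))$. The condition on $B$ therefore follows from $B\ge b+c\log B$ with $c=O((d+1)/t)$ and $b=O\bigl([(d+1)\log(eD/t)+\log(1/\alpha)]/t\bigr)$, which bounds $B$.
\end{proof}

\subsection{Halving and the proof of the theorem}

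\begin{algorithm}[ht]
\caption{Learner of Theorem~\ref{thm:main}}\label{alg:main}
\begin{algorithmic}[1]
\State $S\gets\lceil\log_2(1/\eps)\rceil$; \ $t_p\gets2^{-p}$ for $0\le p\le S$
\State $a_0,h_0\gets$ the oracle's answer on the empty list; \ $I_0\gets[0,1]$; \ $w_0,v_0\gets1$
\For{$p=1,\ldots,S$}
 \State $(a_p,J_p)\gets\textsc{Stage}(\lambda_\nat,a_{p-1},w_{p-1},w_{p-1},t_p,\delta/(2S))$
 \State $(h_p,I_p)\gets\textsc{Stage}(\lambda,a_{p-1},w_{p-1},v_{p-1},t_p,\delta/(2S))$
 \State $w_p\gets\min(\max J_p,\,f+t_p)$; \ $v_p\gets\min(\max I_p,\,r+t_p)$
\EndFor
\State \Return $(h_S,I_S)$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Procedure~\ref{alg:main}. For $\eps=1$ it returns the interval $[0,1]$ without a reset, so assume $\eps<1$. All $w_p$ and $v_p$ lie in $[0,1]$, and $\eps/2<t_S\le\eps$. Hence the output is always an $\eps$-certificate.

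\emph{Coverage.} Let $F^*\le f$ and $R^*\le r$. The inequalities
\begin{equation}\label{eq:invariant}
 F(a_p)\le w_p\le F^*+t_p,\qquad R^*\le v_p\le R^*+t_p
\end{equation}
hold for $p=0$. Suppose they hold for $p-1$. Then Proposition~\ref{prop:stage}(b) applies to both calls of round $p$; for the first call note that the optimal natural risk is $F^*\le F(a_{p-1})\le w_{p-1}$. If both certificates cover, then
\[
 F(a_p)\le\max J_p\le F^*+t_p\le f+t_p,\qquad R^*\le\max I_p\le R^*+t_p\le r+t_p,
\]
which gives \eqref{eq:invariant} for $p$. Summing the probabilities of a first failure over the $2S$ calls, we find that with probability at least $1-\delta$ all certificates cover and \eqref{eq:invariant} holds throughout.

\emph{Costs.} Suppose that $w_p\le f'+t_p$ and $v_p\le r'+t_p$ for all $p$. This is true on every history for $(f',r')=(f,r)$, whether or not the ceilings are valid. On the event above it is also true for $(f',r')=(F^*,R^*)$. Since $t_{p-1}=2t_p$, Proposition~\ref{prop:stage}(a) shows that both calls of round $p$ have
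\[
 K=O\Bigl(D\Lambda\Bigl(1+\frac{f'}{t_p}\Bigr)\Bigr),\qquad
 m=O\Bigl(1+\frac{f'+r'}{t_p}\Bigr),\qquad
 B=O\Bigl(\frac L{t_p}\Bigr).
\]
We have $S=O(\Lambda)$, $\sum_pt_p^{-1}=O(1/\eps)$ and $\sum_pt_p^{-2}=O(1/\eps^2)$. Summing $(3K+m)B$ and $K$ over all calls therefore gives $N\le\overline N(f',r')$ and $V\le\overline V(f')$.
\end{proof}

\section{Related work}\label{sec:related}

\paragraph{The original proof.}
Up to normalization, $\phi_i$ is the potential of \cite[Section~4.2]{certik} for the uniform distribution on $g_1,\ldots,g_i$ with regularizer $1/i$. In that normalization, \cite[Lemma~6.4]{certik} bounds the final potential by $\Ot(w)$, while Lemma~\ref{lem:acquire} gives only $Ku_K=\Ot(Dw+t)$. The weaker bound suffices because the reset budget already contains the term $Dw/t^2$.

The nearest relative of our loop is the ownership procedure that finds the anchor in \cite[Appendix~B]{certik}. It also grows a list by one pilot per batch, adds up scores that are fixed before their batches, and bounds the total progress by $DF(a)$. Our leader is a variant of its rule that the first pilot to reach a rank owns the loss there. Run at precision $\eps$, that procedure has the reset bound $\Ot((d+1)D(f+\eps)(r+\eps)/\eps^3)$. The relative form of \eqref{eq:relative}, the use of upper endpoints as the next ceilings, and the expectation argument in Corollary~\ref{cor:adaptive} also follow \cite{certik}. Its Section~8 compares the model with imitation learning and the learning of verifiers.

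\paragraph{Greedy covers.}
Adding the policy that is least covered by its predecessors is a standard way to explore; see PC-PG \cite{pcpg} and the planner of Amortila, Foster and Krishnamurthy \cite[Algorithm~1]{amortila}. Lemma~\ref{lem:harmonic} is a counting analogue of the potential lemma of Xie, Foster, Bai, Jiang and Kakade \cite[Lemma~4]{xie}. Goel, Pei and Wang \cite{goel} construct small covers of stopping times from complete trajectories. In the present experiment the greedy objective has to be estimated from stopped runs.

\paragraph{Recursive variance reduction.}
SARAH \cite{sarah} alternates occasional full estimates with running sums of estimated differences. Jin, Karmarkar, Sidford and Wang \cite{jin} use this scheme in value iteration, with monotone iterates and Freedman's inequality. Procedure~\ref{alg:acquire} applies the same principle. Here the differences have a second advantage, since each of them can be observed by playing a single pilot.

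\paragraph{Classical tools.}
The weights $1/n_k$ in the final estimate are the balance heuristic of Veach and Guibas \cite{veach}, used for several logging policies in \cite{loggers}. Lemma~\ref{lem:deviation} combines the double-sample argument \cite{vc} with the exponential supermartingale behind Freedman's inequality \cite{freedman}, in the form familiar from \cite{beygelzimer}. Passing from martingale bounds on a fixed net to a whole VC class by counting disagreements is done in \cite[Appendices~A and~B]{certik} and in \cite{okoroafor}.

\section{Limitations and open questions}\label{sec:limits}

\paragraph{Oracle calls.}
A stage calls the oracle $K$ times, so our learner makes $\Ot(D(1+f/\eps))$ calls in all. An auxiliary result of \cite{certik}, Proposition~3.3(ii), bounds the calls of the original learner by $\Ot(D)$. Our bound matches this when $f=O(\eps)$, but not in general. In both constructions a single call may take exponential time.

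\paragraph{Constants.}
According to \cite[Section~9]{certik}, the indegree cap of the stage graph makes the original budget essentially quadratic in $D$ up to horizons of several thousand. The sizes in \eqref{eq:parameters} have no such initial range. Their numerical constants are still large, and we have not tried to reduce them.

\paragraph{Open questions.}
\begin{enumerate}[label=(\arabic*)]
\item Can the greedy loop reuse its representatives, so that $\Ot(D)$ oracle calls suffice for every $f$?
\item Is $V=O(D(1+f/\eps))$, without logarithmic factors, compatible with the reset order in \eqref{eq:rates}? This would match the lower bound of \cite[Theorem~3.5]{certik} up to a constant.
\end{enumerate}

\section*{Declarations}
This paper was written by an AI system. Its proofs have not been refereed or machine-checked.

\appendix

\section{Proof of the bound for adaptive batches}\label{app:vc}

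We prove Lemma~\ref{lem:deviation}. Condition on the earlier history, put $n=kB$, and let $T_1,\ldots,T_n$ be the complete records of the $k$ batches. They are independent and identically distributed, whichever pilots are played. Sauer's lemma \cite{sauer} states that a class of VC dimension at most $d$ has at most $\sum_{l\le d}\binom ql\le(q+1)^d$ patterns on $q$ points. Consequently $\cH$ produces at most $(qD+1)^d$ vectors of stopping ranks on any $q$ records.

\paragraph{A net.}
Take further independent records $T_1',\ldots,T_n'$ with the same law. Write $h\sim h'$ if $h$ and $h'$ have equal stopping ranks on all of them. Let
\[
 Z(h,h')=\#\{i\le n:\ \tau_h(T_i)\ne\tau_{h'}(T_i)\},
\]
and let $\mathcal E$ be the event that $Z(h,h')\ge\kappa$ for some $h\sim h'$.

Swapping each $T_i$ with $T_i'$ according to an independent fair coin preserves the joint law. Given the $2n$ records, the pairs $(h,h')$ define at most $(2nD+1)^{2d}$ sets of positions at which the two stopping ranks differ. Such a set witnesses $\mathcal E$ only if it has at least $\kappa$ elements and the coins send all of them to the unprimed sample. This has probability at most $2^{-\kappa}$. Hence $\Pr(\mathcal E)\le\beta/16$.

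Fix values of the primed records for which the conditional probability of $\mathcal E$ is at most $\beta/16$. From now on $\sim$ is a deterministic equivalence relation with at most $(nD+1)^d$ classes. For $h\sim h'$ the variable $Z=Z(h,h')$ is binomial, and $\Pr(Z\ge\kappa)\le1/16$. If its mean $z$ exceeded $2\kappa\ge8$, Chebyshev's inequality would give $\Pr(Z<\kappa)\le\Pr(Z<z/2)\le4/z<1/2$, a contradiction. Therefore
\begin{equation}\label{eq:net}
 n\Pr(\tau_h\ne\tau_{h'})\le2\kappa\qquad\text{whenever }h\sim h'.
\end{equation}

\paragraph{One hypothesis.}
If record $i$ belongs to batch $s$, put
\[
 X_i(h)=\psi_s(T_i,\tau_h(T_i)),\qquad \mu_i(h)=\langle\psi_s\rangle_h,\qquad \nu_i(h)=\langle\psi_s^2\rangle_h .
\]
Fix $h$. The score $\psi_s$ is determined by $T_1,\ldots,T_{i-1}$, so $\mu_i$ and $\nu_i$ are the first two conditional moments of $X_i$ given these records. Let $\gamma=\pm1/16$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
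\[
 \E\bigl[e^{\gamma X_i}\bigm|T_1,\ldots,T_{i-1}\bigr]\le1+\gamma\mu_i+\gamma^2\nu_i\le e^{\gamma\mu_i+\gamma^2\nu_i}.
\]
Thus $\exp\sum_i\bigl(\gamma(X_i-\mu_i)-\gamma^2\nu_i\bigr)$ has expectation at most one. By Markov's inequality for both signs of $\gamma$,
\begin{equation}\label{eq:one}
 \Bigl|\sum_{i=1}^n(X_i-\mu_i)\Bigr|\le\frac1{16}\sum_{i=1}^n\nu_i+16\kappa
\end{equation}
except with probability $2e^{-\kappa}$.

\paragraph{Transfer to the class.}
Choose one representative of each class of $\sim$. Except with probability $\beta/16+2(nD+1)^de^{-\kappa}\le3\beta/16$, the event $\mathcal E$ does not occur and all representatives satisfy \eqref{eq:one}. Now replace a representative $h'$ by any $h\sim h'$. The sum $\sum_iX_i$ changes by at most $2Z(h,h')\le2\kappa$. By \eqref{eq:net}, $\sum_i\mu_i$ changes by at most $4\kappa$ and $\sum_i\nu_i$ by at most $2\kappa$. So every $h\in\cH$ satisfies \eqref{eq:one} with $16\kappa$ replaced by $(16+2+4+\frac18)\kappa\le23\kappa$. Dividing by $B$ proves the lemma. \qed

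\end{document}
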